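# Reciprocal generalized logarithms and their superstatistics: self-dual measures in four dimensions and quantized temperature spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanel, Thurner and Gell-Mann constructed a family of generalized logarithms whose duals satisfy $\Lambda^*(x)=-\Lambda(1/x)$. The family contains a free odd function $h$. We ask which of its members come from a superstatistics, meaning that the generalized exponential is a mixture of Boltzmann factors on its whole domain. An inequality in the complex half-plane characterizes, up to pointwise limits, the functions $h$ that give a superstatistics for some value of the escort parameter. Those that do so for every value correspond one-to-one to nonnegative radial measures on $\mathbb R^4$ that equal their own Fourier transform, subject to a normalization and a condition at the origin. If the inverse temperatures $\beta$ of a superstatistical member lie on an arithmetic progression of step $\delta$, then $\delta\langle\beta\rangle/\mathrm{Var}\,\beta$ is either at most $\pi$ or equal to $\pi/\cos(\pi/2m)$ for an integer $m\ge2$. All these values occur. For $m=2,3,\infty$ the solutions come from the lattices $D_4$, $A_2\oplus A_2$ and $\mathbb Z^4$, and they allow every escort parameter. For sufficiently large finite $m$ the escort parameter is bounded.

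*Keywords:* superstatistics | generalized logarithms | duality | complete monotonicity | Hecke groups

---

In superstatistics [1] the inverse temperature $\beta$ fluctuates according to a probability measure $\kappa$ on $[0,\infty)$, called the kernel. The weight of an energy $\epsilon$ is

$$\mathcal E(-\epsilon)=\int e^{-\beta\epsilon}\,\kappa(d\beta).\tag{1}$$

The inverse function $\Lambda$ of $\mathcal E$ is a generalized logarithm. Such weights can be obtained by maximizing an entropy, either with escort constraints [2] or with ordinary ones [3]. Hanel, Thurner and Gell-Mann [4, 5] connected the two procedures by a duality, which is reviewed in [6]. For an increasing $\Lambda$ on $(0,\infty)$ with $\Lambda(1)=0$ and $\Lambda'(1)=1$, it reads

$$\frac1{\Lambda^*}=\frac1\Lambda+\nu_++\nu_-,\qquad \nu_+=-\frac1{\inf\Lambda},\qquad \nu_-=-\frac1{\sup\Lambda}.\tag{2}$$

Their theory is built on logarithms satisfying

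$$\Lambda^*(x)=-\Lambda(1/x),\tag{3}$$

which we call *reciprocal*. With $\bar\nu=(\nu_+-\nu_-)/2$, they solve Eq. (3) by

$$\Lambda_{\nu_+,\nu_-}(x)=\left(\frac{\bar\nu}{h(\bar\nu\log x)}-\frac{\nu_++\nu_-}2\right)^{-1}.\tag{4}$$

Here $h$ is a *profile*, that is, an odd increasing homeomorphism $\mathbb R\to(-1,1)$ with $h'(0)=1$.

The duality was introduced to describe superstatistical systems, but nothing in Eq. (4) guarantees a nonnegative kernel. The choice $h=\tanh$ gives the $q$-logarithm, whose kernel is a Gamma distribution. To our knowledge it has not been asked *which other profiles belong to a superstatistics, and what reciprocity implies for the temperatures*. These are the questions of this paper.

The closest earlier classification we know is due to Hansen [7], who described the positive operator monotone functions with $F(t)F(1/t)=1$. Their negative powers give solutions of our problem. These decay no faster than a power, and they include none of the solutions with equally spaced $\beta$ found below.

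We use several classical ideas. The link between theta-type identities and Fourier summation formulas goes back to Bochner [8] and earlier. The numbers $2\cos(\pi/n)$ come from Hecke's theory of automorphic forms [9, 10]. The saddle-point approach to the positivity of high powers was developed in [11, 12, 13]. We apply it to Laplace transforms, and to series with an essential singularity, uniformly over all coefficients.

## The reciprocity condition

We call $\Lambda$ *superstatistical* if Eq. (1) holds whenever $-\epsilon$ lies in the range of $\Lambda$. Both signs of $\epsilon$ are needed, because reciprocity compares positive with negative energies.

If $\nu_+>0$, then $\mathcal E(-\epsilon)$ tends to zero at a finite energy, which Eq. (1) does not allow. If $\nu_+=\nu_-=0$, then Eq. (3) gives $\mathcal E(\epsilon)\mathcal E(-\epsilon)=1$, and the Cauchy–Schwarz inequality forces $\kappa$ to be a point mass. This leaves the logarithms $\Lambda_\nu\equiv\Lambda_{0,-\nu}$ with $\nu>0$. We refer to $\nu$ as the escort parameter.

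Solving Eq. (4) for $x$ gives

$$\mathcal E(-\epsilon)=e^{-f(1+\nu\epsilon)/\nu},\qquad f(t)=2h^{-1}\!\left(\frac{t-1}{t+1}\right).\tag{5}$$

Profiles thus correspond to increasing homeomorphisms $f:(0,\infty)\to\mathbb R$ with

$$f(1/t)=-f(t),\qquad f'(1)=1.\tag{6}$$

Eq. (3) is equivalent to $(1-\nu\Lambda(x))(1-\nu\Lambda(1/x))=1$. Hence every reciprocal logarithm with $\nu_+=0$ and $\nu_-=-\nu$ has this form.

Let $\mathcal N(h)$ be the set of $\nu>0$ for which $\Lambda_\nu$ is superstatistical. By Bernstein's theorem, $\nu\in\mathcal N(h)$ if and only if $e^{-f/\nu}$ is completely monotone on $(0,\infty)$. If $e^{-f(t)/\nu}=\int e^{-st}\mu(ds)$, then $\kappa$ is the image of $e^{-s}\mu(ds)$ under $\beta=\nu s$.

For such $\nu$, differentiating Eq. (6) twice gives $f''(1)=-1$. Eq. (5) then yields

$$\langle\beta\rangle=1,\qquad \mathrm{Var}\,\beta=\nu.\tag{7}$$

The escort parameter is therefore the relative variance of $\beta$, whatever the profile.

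## The superstatistical profiles

If $\mathcal N(h)$ is not empty, then $f$ extends holomorphically to $\mathbb H=\{\mathrm{Re}\,z>0\}$ and

$$\mathrm{Re}\,f(z)\ge f(\mathrm{Re}\,z)\qquad(z\in\mathbb H).\tag{8}$$

This is the familiar ridge property of Laplace transforms, and we call such an $h$ a *ridge profile*. Conversely, every ridge profile is a pointwise limit of profiles that are superstatistical for all small $\nu$ (Theorem 1 of the supporting information).

For the whole family $\{\Lambda_\nu\}_{\nu>0}$ there is an exact criterion (Theorem 2). Every member is superstatistical if and only if

$$f'(t)=\int_{\mathbb R^4}e^{-\pi t|x|^2}M(dx),\qquad M\ge0,\qquad \widehat M=M,\tag{9}$$

where $M$ is a rotation-invariant tempered measure and the Fourier kernel is $e^{-2\pi i x\cdot\xi}$. The dimension is four because Eq. (6) gives $f'(1/t)=t^2f'(t)$, while a Gaussian in dimension $d$ transforms with the power $d/2$.

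The kernel can be read off from $M$. Integrating Eq. (9) and applying Campbell's formula gives

$$\beta=M(\{0\})+\pi\nu\sum_j|x_j|^2,\tag{10}$$

where $\{x_j\}$ is a Poisson process on $\mathbb R^4\setminus\{0\}$ with intensity $e^{-\pi|x|^2}M(dx)/(\pi\nu|x|^2)$. For these families the third cumulant and the lower end $\beta_{\min}$ of the support satisfy

$$(3-\sqrt3)\,\nu^2\le\langle(\beta-1)^3\rangle\le(3+\sqrt3)\,\nu^2,\qquad \beta_{\min}\le\frac{3+\sqrt3}6\approx0.789.\tag{11}$$

## Equally spaced inverse temperatures

Now consider a single superstatistical $\Lambda_\nu$, with no assumption on the rest of its family. Suppose that its kernel is carried by an arithmetic progression of step $\delta>0$. Then (Theorem 3)

$$\frac{\delta\,\langle\beta\rangle}{\mathrm{Var}\,\beta}=\frac\delta\nu\ \in\ (0,\pi]\ \cup\ \left\{\frac{\pi}{\cos(\pi/2m)}:\ m=2,3,4,\dots\right\}.\tag{12}$$

Every value in this set occurs. In particular, $\sqrt2\,\pi$ is the sharp upper bound. Each value that is at least $\pi$ determines the profile. We denote these profiles by $h_m$, with $m=\infty$ for the value $\pi$.

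The reason for Eq. (12) is that $f'$ becomes an automorphic form of weight two for the Hecke group with translation length $\lambda=2\pi\nu/\delta$. After this translation, the restriction on $\lambda$ and the uniqueness are instances of Hecke's theory, although we give short direct proofs. That theory does not address the signs of the coefficients. The main work is to show that every allowed $\lambda$ admits a kernel with positive weights.

How large $\nu$ may be depends on $m$ (Theorem 4). For $m=2,3,\infty$ we have $\mathcal N(h_m)=(0,\infty)$, and $M$ comes from the lattices $D_4$, $A_2\oplus A_2$ and $\mathbb Z^4$, respectively. For every sufficiently large finite $m$, the set $\mathcal N(h_m)$ contains all small $\nu$ but is bounded.

## Examples

**Example 1 – Power laws.** For $h=\tanh$ we have $f(t)=\log t$ and $M(dx)=dx/(\pi|x|^2)$. The Gamma superstatistics corresponds to the Coulomb potential in four dimensions.

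**Example 2 – A point and a uniform background.** The measure $M=(\delta_0+dx)/2$ gives $f(t)=(t-1/t)/2$ and

$$\Lambda_\nu(x)=\log x+\frac{1-\sqrt{1+\nu^2\log^2x}}{\nu}.$$

This logarithm is reciprocal and superstatistical for every $\nu$, with $\beta_{\min}=1/2$.

**Example 3 – The arctangent.** The profile $h(x)=\frac2\pi\arctan\frac{\pi x}2$ appears in [5] as an alternative to $\tanh$. The partial fraction expansion of $\sec^2$ gives

$$f'(t)=\frac4{\pi^2}\sum_{j\in\mathbb Z}\frac1{(jt+j+1)^2}.$$

The term $j=0$ comes from $\delta_0$, the term $j=-1$ from Lebesgue measure, and the others from Gaussians. This profile is therefore superstatistical for every $\nu$, with $\beta_{\min}=4/\pi^2$.

**Example 4 – The largest spacing.** Put $q=e^{-\sqrt2\pi t}$. The theta series of $D_4$, scaled to covolume one, is $\Theta(t)=1+24\sum_{n\ge1}nq^n/(1+q^n)$ [14]. Integrating $f'=\Theta/\Theta(1)$ gives

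$$\mathcal E(-\epsilon)=\Big[64\,q\prod_{n\ge1}(1+q^n)^{24}\Big]^{1/(\sqrt2\pi\nu\,\Theta(1))},\qquad t=1+\nu\epsilon.$$

These are the only reciprocal superstatistics with $\delta/\nu=\sqrt2\,\pi$. They have $\beta_{\min}=1/\Theta(1)\approx0.778$, so the last bound in Eq. (11) is within two percent of optimal.

## Discussion

In the duality theory of generalized logarithms the profile is a free choice, since scale transformations convert one profile into another. Requiring a temperature distribution restricts this choice. One superstatistical member forces analyticity and the ridge inequality. A full family of them amounts to a self-dual measure in four dimensions. If the inverse temperatures are equally spaced, reciprocity makes the prediction (12), which involves only their spacing, mean and variance.

Two points remain open. We have not determined $\mathcal N(h)$ for an arbitrary ridge profile. Also, Theorem 4 gives no explicit threshold for $m$. The values $m=2,3,\infty$ are exactly those for which the Hecke group is arithmetic [10]. We expect $\mathcal N(h_m)$ to be bounded for every finite $m\ge4$, but have proved this only for all but finitely many $m$.

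## Supporting Information

We write $z=t+iy$ and $U=\mathrm{Re}\,f$. The letters $c,C$ denote positive constants independent of $t$, $y$ and $k$. Besides Bernstein's theorem we use two standard facts [15]. Finite pointwise limits of completely monotone functions are completely monotone. If $f'$ is completely monotone, so is $e^{-kf}$ for every $k>0$.

**Theorem 1.**

(i) *If $\mathcal N(h)\neq\emptyset$, then $h$ is a ridge profile.*

(ii) *Let $h$ be a ridge profile, $0<r<1$ and $\eta>0$. Define a profile by $h_{r,\eta}^{-1}(u)=\big(h^{-1}(ru)+\eta\,\mathrm{artanh}\,u\big)/(r+\eta)$. Then $\mathcal N(h_{r,\eta})$ contains all sufficiently small $\nu>0$.*

(iii) *A profile is a ridge profile if and only if it is a pointwise limit of profiles with $\mathcal N\ne\emptyset$.*

**Proof of Theorem 1.** (i) The Laplace transform $B=e^{-f/\nu}$ is holomorphic on $\mathbb H$, and $|B(z)|\le B(\mathrm{Re}\,z)$. The identity $B(z)B(1/z)=1$ extends from the positive axis to $\mathbb H$. So $B$ has no zeros, and $f=-\nu\log B$ satisfies Eq. (8).

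(ii) Put $\gamma=(1-r)/(1+r)$ and

$$\psi(z)=\frac{z+\gamma}{1+\gamma z}=\frac1\gamma-\frac{1-\gamma^2}{\gamma(1+\gamma z)},\qquad g=f\circ\psi,\qquad F=g+\eta\log .$$

Eq. (5) assigns the function $F/(r+\eta)$ to $h_{r,\eta}$. We must show that $e^{-kF}$ is completely monotone for large $k$.

Since $\mathrm{Re}\,\psi(z)\ge\psi(t)$, we have $\mathrm{Re}\,g(z)\ge g(t)$, and in particular $g''(t)\le0$. The map $\psi$ sends $\overline{\mathbb H}\cup\{\infty\}$ into a compact subset of $\mathbb H$, so each $z^jg^{(j)}(z)$ is bounded on $\mathbb H$. Therefore

$$\eta\le-t^2F''(t)\le C,\qquad |F'''(z)|\le Ct^{-3},\qquad \mathrm{Re}\,F(z)-F(t)\ge\frac\eta2\log\Big(1+\frac{y^2}{t^2}\Big).$$

Let $k\eta\ge2$. As $e^{-kF}=O(|z|^{-k\eta})$ on $\mathbb H$, it is the Laplace transform of the real function

$$p_k(s)=\frac1{2\pi}\int_{\mathbb R}e^{sz-kF(z)}\,dy\qquad(s>0),$$

which does not depend on $t$. Since $F'$ decreases from $\infty$ to $0$, we can choose $t$ with $kF'(t)=s$. After the substitution $y=tv/\sqrt k$, the value $p_k(s)$ is a positive multiple of

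$$\int_{\mathbb R}\exp\big(-k[F(t+iy)-F(t)-iyF'(t)]\big)\,dv .$$

The modulus of the integrand is at most $(1+v^2/k)^{-k\eta/2}\le(1+\eta v^2/2)^{-1}$. Its exponent equals $t^2F''(t)v^2/2+O(|v|^3/\sqrt k)$.

Suppose $p_k(s)\le0$ along a sequence of pairs $(k,s)$ with $k\to\infty$. On a subsequence, $-t^2F''(t)\to\sigma^2\in[\eta,C]$. By dominated convergence the integral tends to $\sqrt{2\pi}/\sigma>0$, a contradiction.

(iii) We have $h_{r,\eta}\to h$ as $r\to1$ and $\eta\to0$, which gives one direction. Conversely, let profiles with $\mathcal N\neq\emptyset$ converge pointwise to $h$. The corresponding increasing functions $f_n$ converge to $f$ on $(0,\infty)$. By (i) their real parts are locally uniformly bounded below on $\mathbb H$, and $f_n(1)=0$. They form a normal family, and any limit extends $f$ and satisfies Eq. (8). ∎

**Theorem 2.** *For a profile $h$ the following are equivalent: (a) $\mathcal N(h)$ is unbounded; (b) $\mathcal N(h)=(0,\infty)$; (c) Eq. (9) holds with a rotation-invariant tempered measure $M$.*

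*The map $h\mapsto M$ is a bijection from these profiles onto the nonnegative rotation-invariant tempered measures satisfying*

$$\widehat M=M,\qquad\int e^{-\pi|x|^2}dM=1,\qquad\int_{|x|\le1}|x|^{-2}\,dM=\infty,$$

*where an atom at the origin makes the last integral infinite. For these profiles Eq. (11) holds for every $\nu$.*

**Proof of Theorem 2.** Assume (a). For $\nu\in\mathcal N(h)$ the function $f'e^{-f/\nu}=-\nu(e^{-f/\nu})'$ is completely monotone. Letting $\nu\to\infty$ shows that $f'$ is completely monotone. It is therefore the Laplace transform of a unique nonnegative measure on $[0,\infty)$. Let $M$ be the rotation-invariant measure on $\mathbb R^4$ that has this image under $x\mapsto\pi|x|^2$.

For $t\le1$, Eq. (6) gives $f'(t)=t^{-2}f'(1/t)\le t^{-2}$. Thus $M(|x|\le R)\le e^\pi R^4$ for $R\ge1$, and $M$ is tempered.

The Fourier transform of $e^{-\pi t|x|^2}$ is $t^{-2}e^{-\pi|x|^2/t}$. So the rotation-invariant distribution $\widehat M-M$ annihilates all these Gaussians. Differentiating at $t=1$ and averaging over rotations, we see that it annihilates $P(x)e^{-\pi|x|^2}$ for every polynomial $P$. These functions are dense in Schwartz space, so $\widehat M=M$. This proves (c).

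If (c) holds, then $f'$ is completely monotone, which gives (b). Clearly (b) implies (a).

Now let $M\ne0$ be nonnegative, rotation invariant, tempered and self-dual. Define $f$ by Eq. (9) and $f(1)=0$. Then $f'>0$ and $f'(1/t)=t^2f'(t)$, so $f(1/t)=-f(t)$. This $f$ belongs to a profile exactly when $f'(1)=1$ and

$$f(\infty)=\int\frac{e^{-\pi|x|^2}}{\pi|x|^2}\,dM=\infty .$$

This proves the bijection.

For Eq. (11) we take the first and third derivatives at the self-dual point, a device used in the modular bootstrap [16]. Let $\mu_j$ be the moments of $s=\pi|x|^2$ under the probability measure $e^{-s}M$. The function $e^uf'(e^u)=\langle\exp(u-s(e^u-1))\rangle$ is even in $u$. Hence

$$1-\mu_1=0,\qquad 1-7\mu_1+6\mu_2-\mu_3=0 .$$

Cauchy–Schwarz gives $\mu_2^2\le\mu_1\mu_3=6\mu_2-6$, that is, $|\mu_2-3|\le\sqrt3$. The third cumulant of $\beta$ is $\nu^2f'''(1)=\nu^2\mu_2$. Finally, $\beta_{\min}=\lim_{t\to\infty}f(t)/t=M(\{0\})$, and $1=\mu_1^2\le\mu_2\,(1-M(\{0\}))$. ∎

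**Theorem 3.**

(i) *If $\nu\in\mathcal N(h)$ and the kernel is carried by $\beta_0+\delta\mathbb Z$ with $\delta>0$, then $\delta/\nu$ belongs to the set in Eq. (12).*

(ii) *If moreover $\delta/\nu\ge\pi$, then $h$ is determined by $\delta/\nu$.*

(iii) *For every number $a$ in that set there is a profile such that, for all sufficiently small $\nu$, the logarithm $\Lambda_\nu$ is superstatistical and its kernel has support exactly $\{\beta_{\min}+ja\nu:\ j=0,1,2,\dots\}$.*

**Proof of Theorem 3.** Put $\lambda=2\pi\nu/\delta$ in (i) and (ii), and $\lambda=2\pi/a$ in (iii). The set in Eq. (12) corresponds to $\lambda\ge2$ and to the values $\lambda_m=2\cos(\pi/2m)$.

(i) By Theorem 1, $U$ is harmonic on $\mathbb H$ and positive for $\mathrm{Re}\,z>1$. It satisfies

$$U(\bar z)=U(z),\qquad U(1/z)=-U(z),\qquad U(z+i\lambda)=U(z),$$

the last by the assumption on the kernel. Thus $U$ vanishes on the unit semicircle, and on its images under all powers of $R(z)=1/z+i\lambda$. None of these images can reach $\mathrm{Re}\,z>1$.

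Suppose $\lambda=2\cos\theta$ with $0<\theta<\pi/2$. Parametrize the boundary points $ix$ by

$$x(\varphi)=\frac{\sin(\varphi-\theta)}{\sin\varphi}=\cos\theta-\sin\theta\cot\varphi,\qquad\text{so that}\qquad \lambda-\frac1{x(\varphi)}=x(\varphi-\theta).\tag{13}$$

Then $R$ acts by $\varphi\mapsto\varphi-\theta$. The unit semicircle has endpoints $\varphi=\theta/2$ and $\varphi=\theta/2+\pi/2$. Its image under $R^{-j}$ therefore has radius $\sin\theta/|\sin(2j+1)\theta|$, and is a horizontal half-line if the denominator vanishes.

It follows that $|\sin(2j+1)\theta|\ge\sin\theta$ for all $j$. So no odd multiple of $\theta$ lies in $(\pi-\theta,\pi+\theta)$. These multiples are spaced by $2\theta$, hence $\pi-\theta$ is one of them. This means $\theta=\pi/2m$ with $m\ge2$.

(ii) As $\mathrm{Re}\,z\to\infty$ we have $U=\beta_{\min}\mathrm{Re}\,z+O(1)$, and $\beta_{\min}>0$ because $f(\infty)=\infty$. Given two solutions with the same $\lambda\le2$, let $D$ be the difference of their functions $U/\beta_{\min}$. It is a harmonic function of $q=e^{-2\pi z/\lambda}$ in the unit disc, including $q=0$.

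Let $\Omega$ consist of $q=0$ and the image of $\{z\in\mathbb H:|y|\le\lambda/2,\ |z|>1\}$. For $\lambda<2$ this domain has compact closure in the disc, and $D=0$ on its boundary. Hence $D=0$.

For $\lambda=2$ the boundary touches the unit circle at one point, which corresponds to $z=i$. Eq. (8) at $z$ and at $1/z$ gives $|U|\le C/\mathrm{Re}\,z$ near this point. The coordinate $\zeta=1/(z-i)$ turns the part of $\Omega$ near it into the end of the strip $|\mathrm{Im}\,\zeta|<1/2$. There $D=O(|\zeta|)$, and $D$ vanishes on both edges. By the Phragmén–Lindelöf principle $D$ is bounded, so again $D=0$.

In both cases the two functions $f$ are proportional, and $f'(1)=1$ makes them equal.

(iii) *Step 1: construction.* Let

$$\Delta=\{z\in\mathbb H:\ 0<y<\lambda/2,\ |z-i/\lambda|>1/\lambda\}.$$

This domain is invariant under $z\mapsto1/\bar z$. For $\lambda=\lambda_m$ it is a hyperbolic triangle with angles $0,0,\pi/m$. For $\lambda\ge2$ its three geodesic sides are disjoint in $\mathbb H$. In either case, by Poincaré's polygon theorem, repeated reflection in these sides tiles $\mathbb H$.

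Let $f$ map $\Delta$ conformally onto the strip $0<\mathrm{Im}\,f<\pi$, sending $0,1,\infty$ to $-\infty,0,+\infty$. We postpone the normalization $f'(1)=1$. The function $e^{-f}$ is real on the sides. By Schwarz reflection it extends to a zero-free holomorphic function on $\mathbb H$ with period $i\lambda$. So $f$ extends too, and $U$ is invariant under the reflections. Uniqueness of the conformal map gives $f(1/z)=-f(z)$.

As a function of $q=e^{-az}$, the function $e^{-f}$ vanishes at $q=0$ and is injective nearby. Hence, with real coefficients,

$$f(z)=az+a_0-\sum_{j\ge1}b_jq^j\qquad(z\in\mathbb H).\tag{14}$$

*Step 2: a strict ridge inequality.* For $\tau>0$ we have $\Delta+\tau\subset\Delta$. The bounded harmonic function $\mathrm{Im}\,f(z)-\mathrm{Im}\,f(z+\tau)$ is nonnegative on the boundary of $\Delta$, and hence inside. So $\mathrm{Im}\,f'\le0$ in $\Delta$, strictly because $f'$ is not constant.

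A holomorphic function that is real on a diameter, and whose imaginary part has a strict sign on one half-disc, has nonzero derivative at the center. Applied to $f'$ at $z=t$ and at $q=0$, this gives $f''(t)<0$ and $b_1>0$.

In $\Delta$ we have $\partial_yU=-\mathrm{Im}\,f'>0$. By the boundary correspondence, $U$ also increases along the circular side, starting from $0$. Moving vertically from $t$, and following that side where it blocks the way, we obtain $U(t+iy)>f(t)$ on $\overline\Delta\cap\mathbb H$ for $y>0$.

Any $z\in\mathbb H$ is carried to a point $z_0\in\overline\Delta$ by finitely many reflections, each in a side that separates the current point from $\Delta$. Horizontal reflections preserve the real part. The circular reflection changes $\mathrm{Re}\,z'$ into $\mathrm{Re}\,z'/|\lambda z'-i|^2$. This is larger than $\mathrm{Re}\,z'$ and at most $1/(\lambda^2\,\mathrm{Re}\,z')$. Thus $t\le\mathrm{Re}\,z_0\le\max(t,1/(\lambda^2t))$, and

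$$U(t+iy)>f(t)\qquad(0<|y|\le\lambda/2).\tag{15}$$

On $\overline\Delta$ we have $U(z_0)\le a\,\mathrm{Re}\,z_0+C$. Therefore $U(z)\le a\max(t,1/(\lambda^2t))+C$ on $\mathbb H$. Applying this to $1/z$ gives

$$U(z)\ge-a\max\Big(\frac t{|z|^2},\frac{|z|^2}{\lambda^2t}\Big)-C\ge-\frac a{2t}-C\qquad(t\le|y|\le\lambda/2).\tag{16}$$

*Step 3: uniform estimates.* Put $V=-f''(t)$ and $\ell=\min(t,1)$. We claim that

$$\begin{aligned}
&V\asymp t^{-3}\ \ (t\le1),\qquad V\asymp f'(t)-a\ \ (t\ge1),\\
&|f'''(t+iy)|\le CV/\ell\qquad(|y|\le\ell),\\
&U(t+iy)-f(t)\ge cV\min(y^2,\ell^2)\qquad(|y|\le\lambda/2).
\end{aligned}\tag{17}$$

For $t$ in a compact subset of $(0,\infty)$ this follows from $f''<0$ and Eq. (15). For large $t$ it follows from Eq. (14), from $b_1>0$, and from $1-\cos j\alpha\le j^2(1-\cos\alpha)$.

For small $t$ and $|y|\le t$, write $f(z)=-a/z-a_0+\sum_jb_je^{-aj/z}$. The sum and its first three derivatives are $O(e^{-c/t})$, and its real part is even in $y$. So the term $-a/z$ gives all three estimates. For small $t$ and $t\le|y|\le\lambda/2$, Eq. (16) gives $U(t+iy)-f(t)\ge a/(2t)-C$. This proves the claim.

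*Step 4: positivity.* Write $e^{-kf(z)}=\sum_{j\ge0}A_j(k)\,e^{-a(k+j)z}$. We show that, for large $k$, all the $A_j(k)$ are positive.

We have $A_0>0$, and $A_j/A_0$ is a polynomial in $k$ with leading term $(b_1k)^j/j!$. If the assertion failed, we would therefore have $A_j(k)\le0$ along a sequence with $k\to\infty$ and $j\to\infty$.

Since $f'$ decreases from $\infty$ to $a$, we can choose $t$ with $kf'(t)=a(k+j)$. Put $K=kV\ell^2$. By Eq. (17), $K\ge ck/t$ if $t\le1$, and $K\ge cj$ if $t\ge1$. Thus $K\to\infty$ and $1/\ell=O(K)$.

Put $v=y\sqrt{kV}$. By Cauchy's formula, $A_j(k)$ is a positive multiple of

$$\int_{|y|\le\lambda/2}\exp\big(-k[f(t+iy)-f(t)-iyf'(t)]\big)\,dv .$$

For $|v|\le\sqrt K$ the exponent is $-v^2/2+O(|v|^3/\sqrt K)$, and the modulus of the integrand is at most $e^{-cv^2}$. The remaining range contributes at most $\lambda\ell^{-1}\sqrt K\,e^{-cK}$, which tends to zero. So the integral tends to $\sqrt{2\pi}$, a contradiction.

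Finally, $f/f'(1)$ defines a profile. With $k=1/(\nu f'(1))$, its kernel has positive weights exactly at the points $\beta=\nu a(k+j)$. ∎

**Theorem 4.** *For $m=2,3,\infty$ we have $\mathcal N(h_m)=(0,\infty)$. The measure $M$ is a multiple of the rotation average of counting measure on $D_4$, $A_2\oplus A_2$ and $\mathbb Z^4$, respectively, each scaled to covolume one. For all sufficiently large finite $m$, the set $\mathcal N(h_m)$ is bounded.*

**Proof of Theorem 4.** Each of the three scaled lattices is isometric to its dual [14]. By Poisson summation its rotation-averaged counting measure is self-dual, and it has an atom at the origin. After normalization, Theorem 2 gives a profile with $\mathcal N=(0,\infty)$.

The values of $\pi|x|^2$ are integer multiples of $\sqrt2\pi$, $2\pi/\sqrt3$ and $\pi$, respectively. By Eq. (10) and Theorem 3(ii), the profiles are $h_2$, $h_3$ and $h_\infty$.

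Now suppose that $\mathcal N(h_m)$ is unbounded for infinitely many finite $m$, and consider only these $m$. Let $f$ be the function in Eq. (14) for $\lambda=\lambda_m$, and put $\theta=\pi/2m$. By Theorem 2, $f'$ is completely monotone, so all $b_j\ge0$.

*Step 1: a positive definite function on the boundary.* Let $\mathrm{LIM}$ be a Banach limit in the variable $\log t\to-\infty$. It is a positive linear functional on bounded functions, extends the limit $t\to0$, and is invariant under dilations of $t$. For real $x$ define

$$w_m(x)=-\mathrm{LIM}\ \frac ta\,U(t+ix)=\mathrm{LIM}\ \frac ta\sum_jb_je^{-ajt}\cos(ajx).$$

These expressions are bounded because $tf(t)\to-a$. The function $w_m$ is even, $\lambda_m$-periodic and positive definite, with $|w_m|\le w_m(0)=1$.

For $x\ne0$ we have $1/(t+ix)=t/x^2-i/x+O(t^2)$. Moreover $|f'(z)|\le f'(\mathrm{Re}\,z)=O((\mathrm{Re}\,z)^{-2})$ near the boundary. Hence $U(t+ix)=-U(t/x^2-i/x)+O(1)$, which gives

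$$w_m(x)=-x^2\,w_m(1/x)\qquad(x\neq0).\tag{18}$$

By Eqs. (13) and (18), for $\theta<\varphi<\pi$ the quantity $|w_m(x(\varphi))|\sin^2\varphi$ is unchanged when $\varphi$ is replaced by $\varphi-\theta$. Reducing $\varphi$ to $(0,\theta]$ shows that it is at most $\sin^2\theta$. Thus

$$|w_m(x)|\le(x-\cos\theta)^2+\sin^2\theta.\tag{19}$$

*Step 2: the limit $m\to\infty$.* Treat $\lambda$ as an indeterminate, and consider the additive group of rational functions

$$G=\Big\{\frac\alpha\lambda+\frac{n\lambda}{\lambda^2-1}:\ \alpha\in\mathbb Q,\ n\in\mathbb Z\Big\}.$$

For nonzero integers $k_i$ define brackets by $[\,]=0$ and $[k_1,\dots,k_r]=1/(k_1\lambda-[k_2,\dots,k_r])$. Starting from $P/Q=0/1$, the recursion $P/Q\mapsto Q/(k\lambda Q-P)$ writes each bracket in lowest terms, with $\deg Q=r$.

We claim that $W(x)=\lim_mw_m(x(\lambda_m))$ exists for every $x\in G$, with

$$W(x)=\frac{(-1)^r}{Q(2)^2}\ \text{ if }x=[k_1,\dots,k_r],\qquad W(x)=0\ \text{ if $x$ is not a bracket.}$$

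Nonempty brackets take values in $(-1,1)\setminus\{0\}$ at $\lambda=2$. The first formula therefore follows by induction from periodicity and Eq. (18).

For general $x\in G$, start with $\xi=x$. Subtract an integer multiple of $\lambda$ so that $\xi(2)\in(-1,1]$. If $\xi(2)\notin\{0,1\}$, replace $\xi$ by $-1/\xi$ and repeat. The denominator of the rational number $\xi(2)$ decreases, so the process stops. Each step multiplies $w_m(\xi(\lambda_m))$ by a factor with a finite nonzero limit. There are three possible endings.

- If $\xi(2)=1$, then $w_m(\xi(\lambda_m))\to0$ by Eq. (19).
- If $\xi(2)=0$ but $\xi\not\equiv0$, then $\xi(\lambda_m)\ne0$ for large $m$. Eq. (18) gives $|w_m(\xi(\lambda_m))|\le\xi(\lambda_m)^2\to0$.
- If $\xi\equiv0$, reversing the steps gives $x=k_0\lambda+[k_1,\dots,k_r]$ with $k_1,\dots,k_r\ne0$. Letting $\lambda\to\infty$ shows that $k_0=0$, so $x$ is a bracket.

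This proves the claim. Evaluation at $\lambda_m$ is additive, so $W$ is positive definite on $G$.

*Step 3: a negative Fourier transform.* If a bracket lies in $G$, its denominator divides $\lambda(\lambda^2-1)$ in $\mathbb Q[\lambda]$. Hence $r\le3$. Besides $W(0)=1$, the following cases occur.

- For $r=1$ the brackets are $1/(k\lambda)$ with $k\ne0$. They have $n=0$ and $W=-1/(4k^2)$.
- For $r=2$ we have $Q=k_1k_2\lambda^2-1$, so $k_1k_2=1$. The two brackets $\pm\lambda/(\lambda^2-1)$ have $n=\pm1$ and $W=1/9$.
- For $r=3$ we have $Q=\lambda(k_1k_2k_3\lambda^2-k_1-k_3)$, so $k_2=1/k_1+1/k_3$. The only candidates are $\pm(1,2,1)$ and $\pm(2,1,2)$, with $|Q(2)|=12$ and $24$.

Thus $W$ is summable. A summable positive definite function on a discrete abelian group has a nonnegative Fourier transform. For the character $(-1)^n$, however,

$$\sum_{x\in G}(-1)^nW(x)\le1-\frac{\pi^2}{12}-\frac29+\frac2{12^2}+\frac2{24^2}<-0.027 .$$

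This contradiction completes the proof. ∎
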